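# Reliability in Crowdsourced Classification Is Linear up to One Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

Requesters in crowdsourcing markets cope with noisy labels by giving each task to a team of workers and taking a weighted vote. The error of this vote is a complicated function of the workers' skills, so assignment algorithms often replace it with a sufficient condition that is linear in the assignment. We ask how much must be lost in doing so. For binary tasks and independent workers, the answer is exactly one worker. For every target error, we give an explicit score for each skill level. Every team whose scores sum to at least 1 meets the target, and every team that meets the target reaches 1 once its best member is counted twice. No additive score does better, at any target. The proof rests on a sharp inequality that places the error of any team between the errors of $r$ and $r+1$ copies of its best member, for an explicit real number $r$. We use these results to obtain assignment guarantees against the true offline optimum.

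## 1. Introduction

A requester who wants to know whether a photograph contains a bird can buy answers cheaply from a crowd, but cannot trust any one of them. The usual remedy is to ask several workers and let them vote. When there are many tasks, and workers differ in their skills and availability, the requester must decide which team to give to each task.

Ho, Jabbari, and Vaughan (2013) made this decision tractable by making it linear. Suppose that worker $j$ is correct with probability $p_j$, and let $q_j=(2p_j-1)^2$. They showed that a team $J$ can achieve error at most $\epsilon$ whenever

$$\sum_{j\in J}q_j\ \ge\ 2\ln(1/\epsilon).\tag{1}$$

Task assignment then becomes a covering program. They observed that fewer labels sometimes suffice, but imposed (1) on both their algorithm and the optimum to which it is compared.

The difference can be large. With workers of skill $0.7$ and a target of $0.1$, condition (1) asks for 29 labels where 9 are enough. Some loss seems inevitable, since the value of a worker depends on her teammates. A second copy of a lone worker is worth nothing, while a third is worth a good deal. One might expect such interactions to accumulate in a large team with many skill levels.

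We investigate how accurately *any* linear constraint can describe the set of reliable teams, and find that the interactions do not accumulate. Let $N_j$ be the number of copies of worker $j$ that would reach the target on their own, suitably interpolated to a real number. We prove that

$$\sum_{j\in J}\frac1{N_j}\ge1\quad\Longrightarrow\quad J\text{ meets the target}\quad\Longrightarrow\quad\sum_{j\in J}\frac1{N_j}+\max_{j\in J}\frac1{N_j}\ge1 .$$

This holds for all targets, team sizes, and skills, and no additive score can shrink the gap of one worker. We then apply the result to task assignment with capacities. Rounding a linear program gives an assignment that uses no more labels than the true optimum and leaves each task within two workers of its target.

## 2. Related Work

Our question comes from Ho et al. (2013), and we keep their model of workers and the form of their integer program. Li and Liu (2015) also select workers by optimizing an upper bound on the error. Zheng et al. (2015) study selection for one task under the exact error of the optimal vote, giving hardness results and a search heuristic. We know of no earlier work that determines how closely a linear constraint can match the exact one.

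The optimal vote uses log-odds weights (Nitzan & Paroush, 1982; Shapley & Grofman, 1984). Explicit bounds on its error were developed by Berend and Kontorovich (2015), Gao et al. (2016), Manino et al. (2019), and Kontorovich and Avital (2025). With $\theta_j=\frac12\ln\frac{p_j}{1-p_j}$, the sharpest of these state that

$$\frac12\,e^{-\sqrt{\sum_j\theta_j^2}}\prod_j\sqrt{1-q_j}\ \le\ \text{error}\ \le\ \frac12\prod_j\sqrt{1-q_j}.\tag{2}$$

The ratio between the two sides can grow exponentially in the square root of the team size. The ratio between our bounds is at most $\sqrt{2/(1-\max_jq_j)}$, whatever the size of the team, and both of our bounds are attained by arbitrarily large teams.

Several other results are close in spirit. Smirnov (2026) and Avital et al. (2026) determine the total variation distance between product distributions up to constant factors. In our setting that distance is one minus twice the error, so these estimates do not determine a small error. Kontorovich (2026) shows that replacing every skill by the team's average can only lose information, which is a one-sided comparison with a homogeneous team. Sharp large deviation estimates (Bahadur & Ranga Rao, 1960) describe the error asymptotically, and Moscarini and Smith (2002) use estimates of this kind to rank information sources by a single index when samples are cheap. Our results involve no limits or unspecified constants.

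Our proofs borrow three tools. The upper bound follows the method of Haagerup (1981) for the Khintchine inequality, which applies Hölder's inequality inside a Fourier integral. (König et al. (1999) give a version of that inequality whose error term is the largest coefficient, a loose analogue of our one worker.) The lower bound uses the extremal minorant of $e^{-\theta|x|}$ due to Graham and Vaaler (1981), in the form given by Carneiro and Vaaler (2010). The rounding follows Shmoys and Tardos (1993); see also Bezáková and Dani (2005).

## 3. The Model

There are $n$ tasks, each with an unknown label in $\{-1,1\}$, and $m$ workers. Worker $j$ can be given at most $M_j$ tasks. If given task $i$, she reports its label correctly with probability $p_{i,j}$, independently of all other reports. When discussing a single task we drop the index $i$.

**Skills:** Skills are known, except in Section 5.3. The reports of a worker with skill below $1/2$ can be negated, and a perfect worker settles a task alone, so we take all skills to lie in $[1/2,1)$. A skill $p$ determines the quantities

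$$q=(2p-1)^2,\qquad\theta=\tfrac12\ln\frac p{1-p},\qquad b=-\tfrac12\ln(1-q),$$

which inherit any subscripts or accents on $p$. Note that $q=\tanh^2\theta$ and $b=\ln\cosh\theta$.

**Reliable teams:** A *team* $J$ is a finite set of workers. Its error $\mathrm{err}(J)$ is the smallest error probability of any rule for aggregating its reports when the label is uniformly random. This is achieved by the vote with weights $\theta_j$, with ties broken by a fair coin. That vote has the same error under either label, so it is also optimal for a worst-case label. We fix $\epsilon\in(0,1/2)$ and call $J$ *reliable* if $\mathrm{err}(J)\le\epsilon$. A *copy* of a worker is an independent worker with the same skill.

**The true optimum:** Let $\mathrm{OPT}(\epsilon)$ be the smallest number of labels in an assignment that respects the capacities and gives every task a team with error at most $\epsilon$. It is infinite if there is no such assignment. As in the offline problem of Ho et al., the assignment is chosen before any reports are seen.

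## 4. A Single Task

We begin with one task and ask which teams are reliable. All proofs are in the appendix.

### 4.1. Counting Workers Fractionally

We need a notion of the error of $r$ identical workers when $r$ is not an integer. Let $T$ be a standard Cauchy variable, with density $1/(\pi(1+t^2))$. For $r\ge0$ and $p\in(1/2,1)$, define

$$F(r,p)=\frac12\,\mathbb E\left[\left(\frac{1-q}{1+qT^2}\right)^{r/2}\right].\tag{3}$$

This function is continuous. It decreases strictly from $1/2$ to $0$ as $r$ grows, and for $r>0$ it does the same as $p$ goes from $1/2$ to $1$. It is also easy to evaluate: by Craig's (1991) formula for the Gaussian tail, it is the probability that a Student variable with $r$ degrees of freedom exceeds $\sqrt{rq/(1-q)}$. Our proofs use only (3).

**Lemma 1.** *The function $F$ has the following properties.*

1. *For each integer $k\ge1$, a team of $2k-1$ or $2k$ workers of skill $p$ has error exactly $F(2k,p)$.*
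2. *For $r>0$, we have $F(r+1,p)\ge\sqrt{(1-q)\,r/(r+1)}\;F(r,p)$.*
3. *If $1/2<p'\le p$ and $r'b'=rb$, then $F(r',p')\le F(r,p)$.*

This interpolation is useful because it controls mixed teams.

**Lemma 2.** *Let $J$ be a team with all skills above $1/2$, and let $r_j>0$ satisfy $\sum_{j\in J}1/r_j=1$. Then $\mathrm{err}(J)\le\prod_{j\in J}F(r_j,p_j)^{1/r_j}$.*

### 4.2. Bounding the Error of a Team

Our first theorem says that every team is equivalent, to within one member, to a team of copies of its best member.

**Theorem 1.** *Let $p\in(1/2,1)$, let $J$ be a team whose skills are all at most $p$, and let $r=\sum_{j\in J}b_j/b$. Then*

$$F(r+1,p)\ \le\ \mathrm{err}(J)\ \le\ F(r,p).$$

By Lemma 1, the upper bound is attained by any even number of workers of skill $p$, and the lower bound by any odd number. The familiar parity effect in majority voting is therefore the largest irregularity that a mixture of skills can produce. If $p$ is the best skill in the team then $r\ge1$, and the two bounds differ by a factor of at most $\sqrt{(1+1/r)/(1-q)}\le\sqrt{2/(1-q)}$.

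The proof writes the error as an integral of a product of cosines. The difficulty in the lower bound is that this product oscillates, and its negative values can recur at arbitrarily high frequencies. The Graham–Vaaler minorant removes all frequencies outside one interval. We then fold this interval in half, and the resulting loss turns out to be exactly the factor contributed by one more worker of skill $p$.

### 4.3. Scoring the Workers

For $p>1/2$, let $N_\epsilon(p)$ be the unique $r$ with $F(r,p)=\epsilon$. Define the *score*

$$s_\epsilon(p)=1/N_\epsilon(p),\qquad s_\epsilon(1/2)=0 .$$

The score is increasing in $p$. We can now state our main result.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ and every team $J$, the following hold.*

1. *If $\sum_{j\in J}s_\epsilon(p_j)\ge1$, then $J$ is reliable.*
2. *If $J$ is reliable, then $\sum_{j\in J}s_\epsilon(p_j)+\max_{j\in J}s_\epsilon(p_j)\ge1$.*

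Since $F(r,p)\le\frac12e^{-rq/2}$, we have $s_\epsilon(p)\ge q/(2\ln(1/\epsilon))$. Every team that satisfies (1) therefore satisfies the new constraint.

A different score cannot reduce the gap, even if all workers are weak and all reliable teams are large.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$ and $p_0\in(1/2,1)$. Suppose that $f:(1/2,p_0)\to[0,\infty)$ and $c\ge0$ satisfy the following for all teams with skills in $(1/2,p_0)$. Every team with $\sum_jf(p_j)\ge1$ is reliable, and every reliable team has $\sum_jf(p_j)+c\max_jf(p_j)\ge1$. Then $c\ge1$.*

Theorem 2 also implies that mixing different kinds of workers has almost no value unless some of them are scarce.

**Corollary 1.** *Suppose that finitely many types of workers, each with skill above $1/2$, are available in unlimited supply at positive prices of at most $c_{\max}$ per label. Then some reliable team of a single type costs less than the cheapest reliable team plus $2c_{\max}$.*

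## 5. Moving to Many Tasks

We now return to $n$ tasks that compete for the same workers. Write $s_{i,j}=s_\epsilon(p_{i,j})$. Let $p_i^*=\max_jp_{i,j}$, which we assume exceeds $1/2$, and let $s_i^*=s_\epsilon(p_i^*)$. Finally, let $p_{\max}=\max_ip_i^*$ and

$$\lambda=\sqrt{(1-q_{\max})\,\frac{N_\epsilon(p_{\max})}{N_\epsilon(p_{\max})+1}}\ .$$

By Lemma 1, one more copy of the best worker takes the interpolated error from $\epsilon$ to no less than $\lambda\epsilon$.

### 5.1. An Integer Program with Scores

Let $y_{i,j}$ indicate that worker $j$ is given task $i$. For demands $d_1,\dots,d_n$, consider the program

$$\begin{aligned}\min\ &\textstyle\sum_{i,j}y_{i,j}\\ \text{s.t. }&\textstyle\sum_iy_{i,j}\le M_j&&\forall j\\ &\textstyle\sum_js_{i,j}\,y_{i,j}\ge d_i&&\forall i\\ &y_{i,j}\in\{0,1\}&&\forall(i,j).\end{aligned}\tag{4}$$

Let $\mathrm{IP}(\epsilon)$ be its value when every $d_i=1$. This is the program of Ho et al. with different coefficients, and its value now tracks the true optimum.

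**Theorem 4.** $\mathrm{OPT}(\epsilon)\le\mathrm{IP}(\epsilon)\le\mathrm{OPT}(\lambda\epsilon)$.

A worker's scores depend only on her own skills, so they can be computed when she arrives. Any algorithm, online or offline, that meets these constraints with at most $\rho\cdot\mathrm{IP}(\epsilon)$ labels thus makes every task reliable with at most $\rho\cdot\mathrm{OPT}(\lambda\epsilon)$ labels.

### 5.2. Rounding the Relaxation

Offline, we can replace the integer program with two linear programs of polynomial size at the cost of one more worker. We treat the scores as exact numbers; computing them to within $\eta$ moves each constraint by at most $(m+1)\eta$.

> **Algorithm 1** Score Rounding
>
> Input: scores $s_{i,j}$, capacities $M_j$, and demands $d_i$.
>
> 1. Solve (4) with the last constraint relaxed to $0\le y_{i,j}\le1$. Call the solution $\bar y$.
> 2. For each task $i$, sort the workers by decreasing score, and let $A_{i,t}$ contain the first $t$ of them.
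> 3. Return a vertex $y$ minimizing $\sum_{i,j}y_{i,j}$ subject to the capacities, $0\le y_{i,j}\le1$, and $\sum_{j\in A_{i,t}}y_{i,j}\ge\big\lfloor\sum_{j\in A_{i,t}}\bar y_{i,j}\big\rfloor$ for all $i$ and $t$.

**Theorem 5.** *Algorithm 1 has the following guarantees.*

1. *Suppose that $\mathrm{OPT}(\epsilon)<\infty$ and $d_i=1-s_i^*$. Then it returns an assignment with at most $\mathrm{OPT}(\epsilon)$ labels in which the team of each task $i$ becomes reliable on adding two workers of skill $p_i^*$.*
2. *Suppose that $\mathrm{OPT}(\lambda^2\epsilon)<\infty$ and $d_i=1+s_i^*$. Then it returns an assignment with at most $\mathrm{OPT}(\lambda^2\epsilon)$ labels in which every team is reliable.*

These guarantees are strongest when no worker is close to perfect. Some dependence on the best skill is unavoidable for efficient algorithms. A reduction in the style of Lenstra et al. (1990) shows that $\lambda^2$ cannot be improved to $\sqrt{1-q_{\max}}$ unless P = NP.

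**Theorem 6.** *For every fixed $p_{\max}\in(1/2,1)$, there is an $\epsilon$ for which it is NP-hard to distinguish instances with $\mathrm{OPT}(\epsilon\sqrt{1-q_{\max}})<\infty$ from instances with $\mathrm{OPT}(\epsilon)=\infty$.*

### 5.3. Allowing for Estimates and Shortfalls

In practice skills are estimated, and an online algorithm may fall slightly short of a demand. The score tolerates both, provided that the estimates are lower confidence bounds.

**Lemma 3.** *Suppose that $1/2\le\hat p_j\le p_j$ for all $j\in J$, and let $\hat S=\sum_{j\in J}s_\epsilon(\hat p_j)$. Then the vote with weights $\hat\theta_j$ has error at most $\frac12(2\epsilon)^{\min(\hat S,1)}$.*

## 6. Numerical Examples

The table shows the number of identical workers needed for $\epsilon=0.1$.

| Skill | Constraint (1) | Score constraint | True minimum |
|---|---|---|---|
| 0.6 | 116 | 41 | 41 |
| 0.7 | 29 | 10 | 9 |
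| 0.8 | 13 | 5 | 5 |
| 0.9 | 8 | 2 | 1 |

For a mixed team, take 25 workers of skill $0.7$ and 100 of skill $0.6$. Then $r\approx48.4$, so the error lies between those of simple majorities of 49 and of 47 workers of skill $0.7$. The bounds of Theorem 1 differ by a factor below $1.11$, while those in (2) differ by a factor of about 19.

For assignment with $p_{\max}=0.7$ and $\epsilon=0.1$, we have $\lambda^2>0.75$. Algorithm 1 then achieves error $0.1$ on every task with no more labels than any assignment needs for error $0.075$.

## 7. Conclusion

We close with the scope of these results. A known prior on the label is covered by Theorems 1 and 2. By the symmetry between the labels, a prior of $p$ on one of them gives the same optimal error as a uniform prior and one extra worker of skill $p$.

The assumption that a worker is equally accurate on both labels cannot be dropped. Suppose that workers of one type are always right on label $1$ and guess on label $-1$, and that workers of a second type do the opposite. A team with $k$ of the first type and $l$ of the second has only one ambiguous outcome, and its error is $2^{-1-\max(k,l)}$. At $\epsilon=2^{-1-K}$, a team with $K-1$ of each type is unreliable. Any valid linear constraint must therefore give one type a score below $1/(2K-2)$, although $K$ workers of that type suffice.

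Two questions remain open. One is whether reliability is linear up to a constant number of workers when there are more than two labels and errors are uniform. The other is the exact loss for efficient assignment, which lies between the bounds of Theorems 5 and 6.

## A. Appendix

Workers of skill $1/2$ affect none of the quantities in Section 4, so we delete them when analyzing a team.

### A.1. Formulas for the Error and for $F$

Given the label $\ell$, a vector of reports $\sigma\in\{-1,1\}^J$ has probability $\prod_je^{\ell\theta_j\sigma_j}/(2\cosh\theta_j)$. The optimal error is half the sum, over $\sigma$, of the smaller of these two probabilities. Hence, if the $\sigma_j$ are independent uniform signs,

$$\mathrm{err}(J)=\frac{\mathbb E\,e^{-|\sum_j\theta_j\sigma_j|}}{2\prod_j\cosh\theta_j}=\frac12\,\mathbb E\prod_j\frac{\cos(\theta_jT)}{\cosh\theta_j}.\tag{5}$$

The second equality uses $e^{-|x|}=\mathbb E\cos(xT)$ and then averages over the signs.

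Now fix $p>1/2$, and let $U\in[0,\pi/2]$ be the distance from $\theta T$ to the nearest multiple of $\pi$. For integers $k\ge0$ we have $\mathbb E\cos(2kU)=\mathbb E\cos(2k\theta T)=e^{-2k\theta}$. Summing the cosine series, $U$ has the decreasing density

$$w(u)=\frac2\pi\Big(1+2\sum_{k\ge1}e^{-2k\theta}\cos2ku\Big)=\frac2\pi\cdot\frac{\sinh\theta\cosh\theta}{\sinh^2\theta+\sin^2u}.\tag{6}$$

The substitution $\tan u=t\tanh\theta$ turns $w(u)\,du$ into $\frac2\pi\frac{dt}{1+t^2}$, and turns $\cos^2u$ into $1/(1+qt^2)$. Since $1-q=1/\cosh^2\theta$, it follows that

$$F(r,p)=\frac12\,\mathbb E\left(\frac{\cos U}{\cosh\theta}\right)^r=\frac12\,\mathbb E\left|\frac{\cos(\theta T)}{\cosh\theta}\right|^r.\tag{7}$$

### A.2. Proof of Lemma 1

**Part 1:** For $2k$ workers, compare (5) with (7). The majority of the first $2k-1$ workers agrees with the majority of all $2k$ whenever the latter is not tied. It is therefore an optimal rule for both teams, and they have the same error.

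**Part 2:** Let $I_r=\int_0^{\pi/2}\cos^ru\,du$. Both $\cos u$ and $w(u)$ are decreasing, so Chebyshev's association inequality for the measure $\cos^ru\,du$ gives

$$\frac{F(r+1,p)}{F(r,p)}=\sqrt{1-q}\;\frac{\int_0^{\pi/2}w(u)\cos^{r+1}u\,du}{\int_0^{\pi/2}w(u)\cos^ru\,du}\ \ge\ \sqrt{1-q}\;\frac{I_{r+1}}{I_r}.$$

By Cauchy–Schwarz and integration by parts, $I_r^2\le I_{r-1}I_{r+1}=\frac{r+1}rI_{r+1}^2$. The claim follows.

**Part 3:** Let $V=1+T^2$ and $g(x)=\ln\big(1+(e^{2x}-1)V\big)$. Since $e^{2b}=1/(1-q)$, definition (3) reads $F(r,p)=\frac12\mathbb E\,e^{-rg(b)/2}$. The derivative of $g$ is

$$\frac{2V}{V-(V-1)e^{-2x}},$$

which is nonincreasing on $[0,\infty)$ because $V\ge1$. Thus $g$ is concave with $g(0)=0$, so $g(x)/x$ is nonincreasing. From $b'\le b$ and $r'b'=rb$ we obtain $r'g(b')\ge rg(b)$ for every value of $T$, and hence $F(r',p')\le F(r,p)$. □

### A.3. Proof of Lemma 2

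By (5), Hölder's inequality with exponents $r_j$, and (7),

$$2\,\mathrm{err}(J)\le\prod_j\left(\mathbb E\left|\frac{\cos(\theta_jT)}{\cosh\theta_j}\right|^{r_j}\right)^{1/r_j}=\prod_j\big(2F(r_j,p_j)\big)^{1/r_j}.$$

The factors of 2 cancel because $\sum_j1/r_j=1$. □

### A.4. Proof of Theorem 1

An empty team has $r=0$ and error $1/2$, so assume that $J$ is nonempty.

For the upper bound, set $r_j=rb/b_j$. Then $\sum_j1/r_j=1$, and $F(r_j,p_j)\le F(r,p)$ by part 3 of Lemma 1. Lemma 2 gives $\mathrm{err}(J)\le F(r,p)$.

For the lower bound we use the minorant of Graham and Vaaler (1981). We include a proof of the property that we need.

**Lemma 4.** *For $\theta>0$ and $u\in[0,\pi]$, let*

$$h(u)=\frac2{\pi^2}\cdot\frac{(\pi-u)\sinh\theta\cos u+\theta\cosh\theta\sin u}{\sinh^2\theta+\sin^2u}.$$

*Then $e^{-\theta|x|}\ge\int_0^\pi h(u)\cos(xu)\,du$ for every real $x$.*

*Proof.* Both sides are even, so let $x\ge0$. Write $\mathrm i$ for the imaginary unit, and define

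$$G(z)=\frac{\pi-z}{\sin z},\qquad H(z)=\frac{G(z-\mathrm i\theta)-G(z+\mathrm i\theta)}{\mathrm i\pi^2}.$$

For real $u$ we have $\sin(u-\mathrm i\theta)=\sin u\cosh\theta-\mathrm i\cos u\sinh\theta$, which has squared modulus $\sinh^2\theta+\sin^2u$. Therefore $H(u)=\frac2{\pi^2}\operatorname{Im}G(u-\mathrm i\theta)=h(u)$.

Consider $H(z)e^{\mathrm ixz}$ on the half-strip $0\le\operatorname{Re}z\le\pi$, $\operatorname{Im}z\ge0$. It decays exponentially as $\operatorname{Im}z\to\infty$. The singularity of $G$ at $\pi$ is removable, so the only pole is at $z=\mathrm i\theta$, on the left edge. This pole is simple, with residue $e^{-\theta x}/(\mathrm i\pi)$.

Move the path $[0,\pi]$ to the two vertical edges, passing to the right of the pole on a small counterclockwise half-circle. In the limit the half-circle contributes $\mathrm i\pi$ times the residue, so

$$\int_0^\pi h(u)e^{\mathrm ixu}du=e^{-\theta x}+\mathrm{p.v.}\!\int_0^\infty\mathrm iH(\mathrm iy)\,e^{-xy}dy-e^{\mathrm i\pi x}\!\int_0^\infty\mathrm iH(\pi+\mathrm iy)\,e^{-xy}dy.$$

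Let $\psi(v)=v/\sinh v$. For real $v\ne0$ we have $\operatorname{Re}G(\mathrm iv)=-\psi(v)$ and $G(\pi+\mathrm iv)=\psi(v)$. Taking real parts gives

$$\int_0^\pi h(u)\cos(xu)\,du=e^{-\theta x}-\frac{1+\cos\pi x}{\pi^2}\int_0^\infty\big(\psi(y-\theta)-\psi(y+\theta)\big)e^{-xy}\,dy.$$

The function $\psi$ is even and decreasing in $|v|$, and $|y-\theta|\le y+\theta$. The last integral is therefore nonnegative. □

We now prove the lower bound in three steps. Let $a_j=\theta_j/\theta\in(0,1]$ and $\varphi(u)=\prod_j\cos(a_ju)$.

**Step 1: Removing high frequencies.** Apply Lemma 4 at $x=\sum_ja_j\sigma_j$ and average over the signs. This gives

$$\mathbb E\,e^{-|\sum_j\theta_j\sigma_j|}\ \ge\ \int_0^\pi h(u)\varphi(u)\,du=\int_0^{\pi/2}\big(h(u)\varphi(u)+h(\pi-u)\varphi(\pi-u)\big)\,du.\tag{8}$$

**Step 2: Folding.** Let $u\in[0,\pi/2]$. Since $a_ju\le a_j(\pi-u)\le\pi-a_ju$, we have $|\cos(a_j(\pi-u))|\le\cos(a_ju)$ for each $j$. Hence $\varphi(\pi-u)\ge-\varphi(u)$. Also,

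$$h(\pi-u)=\frac2{\pi^2}\cdot\frac{\theta\cosh\theta\sin u-u\sinh\theta\cos u}{\sinh^2\theta+\sin^2u}\ \ge\ 0,$$

because $\theta\cosh\theta\ge\sinh\theta$ and $\sin u\ge u\cos u$. The last integrand in (8) is therefore at least $(h(u)-h(\pi-u))\varphi(u)$. By (6),

$$h(u)-h(\pi-u)=\frac2\pi\cdot\frac{\sinh\theta\cos u}{\sinh^2\theta+\sin^2u}=\frac{\cos u}{\cosh\theta}\,w(u).$$

Combining this with (5) and (8), we obtain

$$\mathrm{err}(J)\ \ge\ \frac12\,\mathbb E\left[\frac{\cos U}{\cosh\theta}\prod_j\frac{\cos(a_jU)}{\cosh\theta_j}\right].\tag{9}$$

**Step 3: Comparing each worker with skill $p$.** Let $a\in(0,1]$. By convexity, $\tan(at)\le a\tan t$ on $[0,\pi/2)$. By concavity, $\tanh(at)\ge a\tanh t$ on $[0,\infty)$. Multiplying each inequality by $a$ and integrating from $0$ gives

$$\cos(au)\ge(\cos u)^{a^2},\qquad\ln\cosh(a\theta)\ge a^2\ln\cosh\theta.$$

The second inequality says that $b_j/b\ge a_j^2$, so the first gives $\cos(a_ju)\ge(\cos u)^{b_j/b}$. By definition, $\cosh\theta_j=(\cosh\theta)^{b_j/b}$. Thus

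$$\frac{\cos(a_jU)}{\cosh\theta_j}\ \ge\ \left(\frac{\cos U}{\cosh\theta}\right)^{b_j/b}\ \ge\ 0 .$$

The exponents sum to $r$. Substituting into (9) and using (7) yields $\mathrm{err}(J)\ge F(r+1,p)$. □

### A.5. Proof of Theorem 2

Let $S=\sum_js_\epsilon(p_j)$.

**Part 1:** Set $r_j=S\cdot N_\epsilon(p_j)$, so that $\sum_j1/r_j=1$. If $S\ge1$, then $F(r_j,p_j)\le\epsilon$ for each $j$, and Lemma 2 gives $\mathrm{err}(J)\le\epsilon$.

**Part 2:** We prove a more general statement, which we will use again. If all skills in $J$ are at most $p$, and $t\ge0$, then

$$\mathrm{err}(J)\le F\big(N_\epsilon(p)+t,\,p\big)\quad\Longrightarrow\quad S\ge1+(t-1)\,s_\epsilon(p).\tag{10}$$

Write $N=N_\epsilon(p)$ and $r=\sum_jb_j/b$. By part 3 of Lemma 1, $F(Nb/b_j,\,p_j)\le F(N,p)=\epsilon$, so $N_\epsilon(p_j)\le Nb/b_j$. Taking reciprocals and summing gives $S\ge r/N$.

By Theorem 1 and the hypothesis of (10), $F(r+1,p)\le F(N+t,p)$. Since $F$ is strictly decreasing in its first argument, $r\ge N+t-1$. This proves (10). Part 2 is the case $t=0$ and $p=\max_jp_j$. □

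### A.6. Proof of Theorem 3

Choose an integer $k$ with $F(2k,p_0)\le\epsilon$, and then $\bar p\le p_0$ with $F(2k,\bar p)=\epsilon$. Fix an integer $L\ge2k$.

Let $W$ be a group of $v>2$ weak workers, each with weight $\theta_j=2\bar\theta/v$. A team made of $L$ copies of $W$ has $\sum_j\theta_j^2=4L\bar\theta^2/v$. As $v\to\infty$, both the expectation and the product in the middle expression of (5) tend to 1, so its error tends to $1/2$. Fix $v$ large enough that this team is unreliable. Then $\sum_{j\in W}f(p_j)<1/L$.

Now consider $2k-1$ workers of skill $\bar p$ together with $W$. The rule that ignores $W$ and follows the majority of the others has error exactly $\epsilon$. This rule is strictly suboptimal. Indeed, with positive probability the others have a margin of one vote and all of $W$ disagrees with them. In that event the likelihood strictly favors the answer of $W$, whose total weight is $2\bar\theta$.

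The error of this team is therefore less than $\epsilon$. By continuity of (5), it remains reliable when $\bar p$ is replaced by a slightly smaller $p'$. On the other hand, $2k$ workers of skill $p'$ have error $F(2k,p')>\epsilon$, so $f(p')<1/(2k)$.

Every member of the reliable team thus has $f$-value below $1/(2k)$, and the second hypothesis gives

$$1\le\frac{2k-1}{2k}+\frac1L+\frac c{2k}.$$

This holds for every $L\ge2k$, so $c\ge1$. □

### A.7. Proof of Corollary 1

Let type $\tau$ have price $c_\tau$ and skill $p_\tau$. Choose $\tau$ to minimize $c_\tau N_\epsilon(p_\tau)$, and call the minimum $\rho$. Every worker costs at least $\rho$ times her score. By part 2 of Theorem 2, any reliable team together with a copy of its best member costs at least $\rho$. The team itself therefore costs at least $\rho-c_{\max}$.

Let $k=\lceil N_\epsilon(p_\tau)/2\rceil$. By Lemma 1, $2k-1$ workers of type $\tau$ are reliable. Since $2k-1<N_\epsilon(p_\tau)+1$, they cost less than $\rho+c_{\max}$. □

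### A.8. Proof of Theorem 4

The first inequality is part 1 of Theorem 2.

For the second, let $N_i=N_\epsilon(p_i^*)$. Then $N_i\ge N_\epsilon(p_{\max})$ and $q_i^*\le q_{\max}$. Applying part 2 of Lemma 1 $t$ times gives $F(N_i+t,p_i^*)\ge\lambda^t\epsilon$ for each integer $t\ge0$. By (10), every team $J$ for task $i$ satisfies

$$\mathrm{err}(J)\le\lambda^t\epsilon\quad\Longrightarrow\quad\sum_{j\in J}s_{i,j}\ge1+(t-1)s_i^*.\tag{11}$$

With $t=1$, any assignment achieving $\mathrm{OPT}(\lambda\epsilon)$ is feasible in (4) with all demands equal to 1. □

### A.9. Proof of Theorem 5

We first analyze the rounding. Apart from the bounds $0\le y_{i,j}\le1$, each constraint in step 3 bounds the sum of $y$ over a set of pairs $(i,j)$. The sets for the capacities are disjoint. The sets $\{i\}\times A_{i,t}$ are pairwise nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41), and all right-hand sides are integers. Hence the vertex $y$ is integral. Since $\bar y$ is feasible in step 3, we have $\sum y_{i,j}\le\sum\bar y_{i,j}$.

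Fix a task $i$, let $s_{(1)}\ge\dots\ge s_{(m)}$ be its scores, and set $s_{(m+1)}=0$. Summation by parts gives

$$\sum_js_{i,j}(\bar y_{i,j}-y_{i,j})=\sum_{t=1}^m\big(s_{(t)}-s_{(t+1)}\big)\sum_{j\in A_{i,t}}(\bar y_{i,j}-y_{i,j})\ \le\ s_{(1)}=s_i^*,$$

because each inner sum is less than 1. The team of task $i$ therefore has total score at least $d_i-s_i^*$.

**Part 1:** By (11) with $t=0$, the relaxation is feasible and has value at most $\mathrm{OPT}(\epsilon)$. Each rounded team has score at least $1-2s_i^*$. Two more workers of skill $p_i^*$ bring the score to at least 1, and Theorem 2 applies.

**Part 2:** By (11) with $t=2$, the relaxation is feasible and has value at most $\mathrm{OPT}(\lambda^2\epsilon)$. Each rounded team has score at least 1, and is reliable by Theorem 2. □

### A.10. Proof of Theorem 6

Let $\epsilon_0=1-p_{\max}$, and choose $a\in(0,1/2)$ with $3a^2-2a^3=\epsilon_0$. Three workers of skill $1-a$ have error $\epsilon_0<a$, while two or fewer have error at least $a$.

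We claim that $\epsilon_0<a\sqrt{1-q_{\max}}$. Since $1-q_{\max}=4\epsilon_0(1-\epsilon_0)$, squaring shows that this is equivalent to $4\epsilon_0<1+2a$, which follows from $\epsilon_0<a<1/2$. We can therefore fix $\epsilon<a$ with $\epsilon\sqrt{1-q_{\max}}\ge\epsilon_0$.

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979). Given $3k$ elements and $n>k$ triples, create one task for each triple. For each element, create a worker of capacity 1 with skill $1-a$ on the triples containing that element and skill $1/2$ on the rest. Add one expert with capacity $n-k$ and skill $p_{\max}$ on every task.

If there is an exact cover, give each of its $k$ triples its three workers, and give the remaining tasks to the expert. Every task then has error $\epsilon_0\le\epsilon\sqrt{1-q_{\max}}$.

Conversely, suppose that some assignment gives every task error at most $\epsilon<a$. At least $k$ tasks lack the expert, and each of them must receive all three of its element workers. These triples are disjoint because those workers have capacity 1, so they form an exact cover. □

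### A.11. Proof of Lemma 3

Let $\hat J$ be a team whose true skills are the $\hat p_j$. Couple the two teams so that worker $j$ in $J$ is correct whenever her counterpart in $\hat J$ is. The weights $\hat\theta_j$ are nonnegative, so the weighted margin for the true label is at least as large in $J$ as in $\hat J$. The error of the vote is thus at most $\mathrm{err}(\hat J)$.

If $\hat S=0$, this is $1/2$. If $\hat S\ge1$, it is at most $\epsilon$ by Theorem 2. Otherwise, delete the workers with $\hat p_j=1/2$ and set $r_j=\hat S\cdot N_\epsilon(\hat p_j)$. Jensen's inequality for the concave function $x\mapsto x^{\hat S}$, applied in (3), gives $2F(r_j,\hat p_j)\le(2\epsilon)^{\hat S}$. Lemma 2 completes the proof. □
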